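# Consistent Tie-Breaking in Multi-defender Security Games with Subset-Closed Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg security games with several defenders, the attacker is often indifferent between targets, and equilibria depend on how it breaks ties. The existence theorems of Song, Ling and Fang for games with schedules let the attacker break ties against whichever defender deviated. We study equilibria against a single attacker whose choice depends only on which targets are tied. We prove that if subsets of schedules are schedules, and payoffs are continuous, monotone and non-saturated, then for any number of defenders some such rule supports an exact Nash equilibrium. The rule depends on the game, may randomize, and obeys Luce's choice axiom. Payoffs may depend on coverage, and coverage need not be additive. Randomization cannot be avoided: a game with five defenders has no equilibrium under any deterministic rule, or under the uniform rule, and deciding existence under these rules is NP-hard. For explicitly listed schedules with additive coverage and coverage-independent defender payoffs, computing a rule obeying the axiom together with an equilibrium is PPAD-complete.

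## 1 Introduction

Stackelberg security games describe a defender who commits to covering targets and an attacker who observes the coverage and best responds. With one defender, ties are usually broken in the defender's favor. With several heterogeneous defenders this convention has no meaning, since a tie broken in favor of one may be broken against another.

The usual replacement is pessimism: a defender who considers deviating expects the tied target it likes least to be attacked [5,6,14]. Under this convention, Song, Ling and Fang [14] studied multiple defenders with *schedules*. They proved that equilibria exist when subsets of schedules are schedules, provided that there are two defenders or all schedules are monotone. They assume additive coverage and coverage-independent payoffs, and leave the removal of both assumptions to future work.

Pessimism has a cost. Different defenders predict different responses to the same tie, so the attacker must identify the deviator and punish it. Lou, Smith and Vorobeychik [9] ask that the attacker's behavior be independent of the defender's identity, and Mutzari, Aumann and Kraus [11] raise the same objection. It has not been known whether games with schedules have exact equilibria against such an attacker.

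We settle this question for subset-closed schedules. For any number of defenders with continuous, monotone, non-saturated payoffs, some consistent randomized tie-breaking rule supports an exact equilibrium (Theorem 2). This also removes the restrictions of [14] listed above from the existence guarantee. The attacker may have to randomize, and not uniformly, even in the model of [14] (Theorem 1). In that model, deciding existence under deterministic or uniform rules is NP-hard (Theorem 3), while finding the equilibrium that always exists is PPAD-complete (Theorem 4).

## 2 Background and Related Work

Consider two agencies, either of which could reinforce a weakly guarded station. If one does, the attacker becomes indifferent between a port and a courthouse. The first agency fears only an attack on the port, and the second only an attack on the courthouse. Under pessimism both leave the station alone. No actual attacker justifies both forecasts.

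The closest work is [14], whose model and subset assumption (see also [7]) we adopt. Gan et al. [5,6] treat heterogeneous defenders without schedules, using pessimistic forecasts. In the version of [5], where pessimism also applies before any deviation, exact equilibria may fail to exist and deciding existence is NP-hard. Lou et al. [9] fix the uniform rule and show non-existence in games with coverage costs. Our counterexample excludes all deterministic rules at once, without costs or coverage-dependent payoffs. Mutzari et al. [11] obtain approximate equilibria without schedules against a noisy attacker, who satisfies an axiom similar to our consistency condition. Our attacker best responds exactly, and our equilibria are exact.

Outside security games, Kulkarni and Shanbhag [8] discuss leaders who hold conflicting conjectures about followers. Treating tie-breaking as part of the solution is due to Simon and Zame [13]. Their theorem would have defenders randomize over the coverage vectors that the attacker observes, and would let the rule depend on the whole profile. We need neither. Our rules are conditional probability systems [10,12], and we use the standard device of obtaining one as a limit of conditional distributions.

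## 3 Consistent Equilibrium with Scheduling

There are $n$ defenders, $T$ targets and one attacker. Defender $i$ has a finite nonempty set $\mathcal S^i\subset\mathbb R_+^T$ of schedules and commits to a coverage vector $v^i\in V^i$.

**Assumption 1 (Subsets of schedules are schedules, SSAS).** $V^i$ is the set of $x\in\mathbb R_+^T$ that are coordinatewise at most some convex combination of $\mathcal S^i$.

Thus $V^i$ is a downward closed polytope. For a profile $\mathbf v=(v^1,\dots,v^n)$, write $c=\sum_i v^i$ and $c^{-i}=c-v^i$. An attack on $j$ pays $A_j(\mathbf v)$ to the attacker and $U^i_j(\mathbf v)$ to defender $i$. Both depend only on $v^1(j),\dots,v^n(j)$. The attacker's best response set is $B(\mathbf v)=\operatorname{Argmax}_j A_j(\mathbf v)$.

**Assumption 2 (Monotone, non-saturated payoffs).** Payoffs are continuous. In each argument, $A_j$ is non-increasing and $U^i_j$ is non-decreasing. If $j\in B(\mathbf v)$, then any change in one defender's coverage of $j$ changes $A_j$.

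This includes the usual linear payoffs with additive coverage. It also includes independent coverage $1-\prod_i(1-v^i(j))$, provided that a fully covered target is never a best response.

A game is **basic** if it satisfies SSAS, $A_j=-c(j)$, and $U^i_j=u_i(j)$ is constant. This is the model of [14] with numerical utilities. We write $j\prec_i k$ when $u_i(j)<u_i(k)$.

**Definition 1 (Tie-breaking rule).** A rule $\rho$ assigns to each nonempty $B\subseteq[T]$ a distribution $\rho_B$ on $B$. It is *deterministic* if every $\rho_B$ is a point mass. It is *consistent* if $\rho_{B'}=\rho_B(\cdot\mid B')$ whenever $B'\subseteq B$ and $\rho_B(B')>0$.

Consistency is Luce's choice axiom in its conditional probability form. Fixed priority orders and the uniform rule are consistent. More generally, a list of distributions whose supports cover $[T]$ defines a consistent rule: take the first distribution giving $B$ positive mass, and condition it on $B$. Every consistent rule has this form. The list starts with $\rho_{[T]}$ and continues with $\rho$ of the targets not yet used.

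**Definition 2 (Consistent equilibrium).** Under $\rho$, defender $i$ receives
$$r_i=\sum_j\rho_{B(\mathbf v)}(j)\,U^i_j(\mathbf v).$$
A profile is a *$\rho$-equilibrium* if no defender can increase this payoff by changing its own coverage vector. A *consistent equilibrium* is a consistent rule $\rho$ together with a $\rho$-equilibrium.

For comparison, a *Nash-Stackelberg equilibrium* (NSE) of a basic game [14] is a pair $(\mathbf v,t)$ with $t\in B(\mathbf v)$ such that no defender has a deviation after which it strictly prefers every best response to $t$.

## 4 Analysis and Complexity

Proofs not given in this section are in the Appendix.

### 4.1 Non-existence under Deterministic and Uniform Rules

**Example 1.** The following basic game has targets $a,b,d,e,f,y,z$. Here $\epsilon=10^{-6}$, unlisted schedule entries are zero, and the $k$-th target in each order has utility $7^k$.

| Defender | Preference order | Schedules |
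|---|---|---|
| 1 | $a\prec y\prec f\prec e\prec d\prec b\prec z$ | $\{a:1-\epsilon,\ y:1+\epsilon,\ e:4\}$ and $\{a:1-\epsilon,\ y:\frac14,\ f:1+\epsilon\}$ |
| 2 | $e\prec y\prec d\prec f\prec b\prec a\prec z$ | $\{e:\frac12,\ y:1+\epsilon\}$ and $\{e:\frac12,\ f:6,\ d:240,\ b:6000\}$ |
| 3 | $z\prec a\prec b\prec d\prec e\prec f\prec y$ | $\{z:1,\ a:2,\ b:2\}$ |
| 4 | $b\prec d\prec f\prec a\prec e\prec y\prec z$ | $\{b:0.95,\ d:2,\ f:2\}$ |
| 5 | $d\prec e\prec a\prec b\prec f\prec y\prec z$ | $\{d:0.9,\ e:2\}$ |

Target $y$ plays the role of the station in Section 2. Defenders 1 and 2 can each protect it. Defender 1 is deterred only by an attack on $a$, and defender 2 only by an attack on $e$. The rest of the construction destabilizes the other six targets.

**Lemma 1.** In Example 1, for every rule, profile and target $t$, some defender has a deviation after which, with probability at least $1/2$, the attack falls on a target it strictly prefers to $t$.

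**Theorem 1.** In Example 1, no rule admits an equilibrium in which one target is attacked with probability one. In particular, no deterministic rule admits an equilibrium. The uniform rule does not admit one either.

Approximation does not rescue deterministic rules. By Lemma 1, at every profile some defender can multiply its payoff by at least seven.

### 4.2 Existence of Consistent Equilibrium

Assumptions 1 and 2 are in force throughout this subsection. We begin with a sufficient condition for equilibrium.

**Lemma 2.** Let $\emptyset\ne Q\subseteq B(\mathbf v)$, and let $\rho$ satisfy $\rho_B=\rho_{B\cap Q}$ whenever $B$ meets $Q$. Suppose that each defender $i$ has a nonempty set $D_i\subseteq Q$ such that:

- (a) if $x\in V^i$ and $x\ge v^i$ on $D_i$, then $x=v^i$ on $D_i$;
- (b) if $v^i(j)>0$, then $U^i_j(\mathbf v)\le r_i$;
- (c) if $D_i\subseteq B\subseteq Q$, then $\sum_j\rho_B(j)U^i_j(\mathbf v)\le r_i$.

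Then $\mathbf v$ is a $\rho$-equilibrium.

We will take $D_i$ to be the attacked targets that defender $i$ considers below average. A small bonus $\beta$ added to the average keeps this set nonempty.

**Definition 3 ($\beta$-balanced pair).** For $\beta>0$, a profile $\mathbf v$ and a distribution $q$ on targets, put
$$g^i(j)=\sum_k q(k)U^i_k(\mathbf v)+\beta-U^i_j(\mathbf v),\qquad p^i(j)=\min\{q(j),g^i(j)\}.$$
The pair $(\mathbf v,q)$ is *$\beta$-balanced* if $q$ is supported on $B(\mathbf v)$ and each $v^i$ maximizes $p^i\cdot x$ over $V^i$.

**Lemma 3.** A $\beta$-balanced pair exists for every $\beta>0$. For any such pair, let $Q$ be the support of $q$ and $D_i=\{j\in Q:g^i(j)>0\}$. Then:

1. $D_i\ne\emptyset$, and $\sum_{j\in B}q(j)g^i(j)>0$ whenever $D_i\subseteq B\subseteq Q$.
2. If $v^i(j)>0$, then $g^i(j)\ge0$.
3. Condition (a) holds with any maximizer of $p^i\cdot x$ over $V^i$ in place of $v^i$.

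**Theorem 2.** Under Assumptions 1 and 2, a consistent equilibrium exists for any number of defenders.

*Proof.* Take $\beta_m$-balanced pairs $(\mathbf v_m,q_m)$ with $\beta_m\to0$. Pass to a subsequence along which:

- the support $Q$ of $q_m$ and the sets $D_i$ are constant;
- for each $i$, the face of $V^i$ maximizing $p^i_m\cdot x$ is constant;
- $\mathbf v_m\to\mathbf v$, and $q_m(\cdot\mid B)$ converges for every $B$ meeting $Q$.

The second requirement can be met because a polytope has finitely many faces.

Let $\rho_B=\lim q_m(\cdot\mid B)$ if $B$ meets $Q$, and let $\rho_B$ be uniform otherwise. Conditioning on an event of positive limiting probability commutes with the limit, so $\rho$ is consistent. It satisfies $\rho_B=\rho_{B\cap Q}$ when $B$ meets $Q$.

By continuity, $Q\subseteq B(\mathbf v)$. Hence $\rho_{B(\mathbf v)}=\lim q_m$, and $g^i_m(j)\to r_i-U^i_j(\mathbf v)$.

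We now check the conditions of Lemma 2. Faces are closed, so $v^i$ itself maximizes $p^i_m\cdot x$ for every $m$. Lemma 3(3) gives (a). If $v^i(j)>0$, then $v^i_m(j)>0$ for large $m$, and Lemma 3(2) gives (b) in the limit. Dividing the inequality of Lemma 3(1) by $q_m(B)$ and taking limits gives (c). ∎

The existence statements of [14] follow as special cases, since pessimism can be imitated by risk aversion.

**Corollary 1.** Every basic game with strict preferences has an NSE.

*Proof.* NSE depend only on preference orders, so give each defender's $k$-th worst target the utility $-(T+1)^{-k}$. Take a consistent equilibrium $(\rho,\mathbf v)$ and a target $t$ attacked with probability at least $1/T$. Then $r_i\le u_i(t)/T<u_i(j)$ for all $j\succ_i t$. No deviation can therefore make every best response preferable to $t$. ∎

In particular, Example 1 has an NSE, although no rule sustains its outcome.

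### 4.3 Computational Complexity

Here schedules are listed explicitly and all data are rational. A consistent rule is output as a list of distributions.

**Theorem 3.** For basic games with five defenders and strict preferences, it is NP-hard to distinguish between the following cases:

- some profile is a $\rho$-equilibrium for every rule $\rho$;
- neither the uniform rule nor any deterministic rule admits an equilibrium.

**Theorem 4.** Computing an exact consistent equilibrium of a basic game is PPAD-complete, when the number of defenders is part of the input and indifference between targets is allowed. In particular, a rational one of polynomial size always exists.

## 5 Conclusion

With subset-closed schedules and continuous, monotone, non-saturated payoffs, exact equilibrium does not require an attacker who identifies and punishes deviators. One consistent rule suffices, but it may have to randomize. We leave open whether deterministic rules can fail with fewer than five defenders, whether non-saturation can be dropped, and whether PPAD-hardness holds for a fixed number of defenders.

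## 6 Appendix

### 6.1 A Family of Games Containing Example 1

Let $Y$ be a set of $N$ targets, $\mathcal E$ a nonempty family of nonempty subsets of $Y$, and $K\ge0$ an integer with $4K+1\le N$. A subset of $Y$ is *independent* if it contains no member of $\mathcal E$. Put $\epsilon=10^{-6}/N^2$ and $M=N+6$.

The game $\Gamma(Y,\mathcal E,K)$ replaces $y$ in Example 1 by the block $Y$, ordered internally in the same way for all defenders. The $k$-th target in each order has utility $M^k$. Defenders 3, 4 and 5 keep their schedules. Defenders 1 and 2 have the schedules

$$\begin{aligned}
s^1_0&=\{a:1-\epsilon,\ Y:1+\epsilon,\ e:4\},\\
s^1_y&=\{a:1-\epsilon,\ y:K+\tfrac14,\ f:1+\epsilon\} &&(y\in Y),\\
s^2_0&=\{e:\tfrac12,\ Y:1+\epsilon\},\\
s^2_E&=\{e:\tfrac12,\ Y\setminus E:1+\epsilon,\ f:6N,\ d:240N,\ b:6000N\} &&(E\in\mathcal E).
\end{aligned}$$

An entry assigned to a set applies to each of its targets. The game is a *no-instance* if every independent set has size at most $K$. Example 1 is the no-instance with $Y=\{y\}$, $\mathcal E=\{Y\}$ and $K=0$.

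An *extension* adds a possibly empty set $G$ of targets, and any number of defenders who can cover only $G$. Defenders 1 to 5 value each target of $G$ as they value $z$. Defender 3's schedule has entry $1-\epsilon/2$ on $G$, and the other four cannot cover $G$. Write $Z=G\cup\{z\}$.

We always have $c(z)\le1$, so every best response has coverage at most $1$. We call defender 3 the *owner* of $a$ and $b$, defender 4 the owner of $d$ and $f$, and defender 5 the owner of $e$. An owner can raise its coverage of its targets to $2$ without changing anything else.

### 6.2 Proof of Lemma 1

We prove the lemma for every extension of a no-instance, with the deviator among defenders 1 to 5. Fix $\rho,\mathbf v,t$ and suppose that no such deviation exists. Let $L_i=\{j:u_i(j)\le u_i(t)\}$, and let $H_i$ be its complement.

**Fact A.** If some $x\in V^i$ has $c^{-i}+x\ge\lambda$ on $L_i$, then $c^{-i}\ge\lambda$ on $H_i$.

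Otherwise, playing $x$ on $L_i$ and zero on $H_i$ puts every best response in $H_i$.

For two defenders $i,i'$, let $F=L_i\cap L_{i'}$. Say that $i$ *lifts* $F$ if some $x\in V^i$ satisfies, at every $j\in L_i$, one of the following:

- $c^{-i}(j)+x(j)>1$;
- $j\notin F$ and $x(j)\ge v^i(j)$.

In particular, a defender who owns all of $F$ lifts it.

**Fact B.** If $z\notin F$, then $i$ and $i'$ do not both lift $F$.

To see this, let $h=\min_{j\notin F}c(j)\le1$ and $B=\{j\notin F:c(j)=h\}$. Suppose $i$ lifts $F$ using $x$. Set $x=0$ on $H_i$, and replace $x(j)$ by $\min\{x(j),v^i(j)\}$ on $L_i\setminus F$. Now each $j\in L_i$ either lies outside $F$ and has unchanged coverage, or lies outside $B$ and has coverage above $1$. Fact A gives $c^{-i}\ge h$ on $H_i$.

Let $i$ deviate to $(1-\delta)x+\delta v^i$ for small $\delta>0$. The description of $L_i$ above still holds. A target $j\in H_i$ has coverage $c^{-i}(j)+\delta v^i(j)\ge h$, with equality exactly when $c(j)=h$. So the best response set is exactly $B$.

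If both defenders lift $F$, both can produce this same set. Since $B\subseteq H_i\cup H_{i'}$, one of $\rho_B(H_i)$ and $\rho_B(H_{i'})$ is at least $1/2$. This contradiction proves Fact B.

Fix mixtures of schedules dominating $v^1$ and $v^2$. Let $\alpha$ be the weight on $s^1_0$, and let $\theta$ be the total weight on the schedules $s^2_E$. Each choice of $t$ leads to a contradiction.

**Case $t\in Z$.** Defender 3 can bring $L_3=Z$ to at least $1-\epsilon/2$, while $c^{-3}(a)\le1-\epsilon$. This contradicts Fact A.

**Case $t=a$.** Fact A for defender 1 gives $v^2\ge1-\epsilon$ on $Y$. Summing over $Y$ gives $(1+\epsilon)(N-\theta)\ge(1-\epsilon)N$, so $\theta\le2N\epsilon$. Hence
$$c^{-3}(b)\le0.95+12000N^2\epsilon=0.962.$$
But defender 3 can bring $L_3=Z\cup\{a\}$ to at least $1-\epsilon/2$, contradicting Fact A.

**Case $t=b$.** Fact A for defender 4 gives $v^2(d)+v^5(d)\ge0.95$. So $240N\theta\ge0.05$, and $6000N\theta>1$. Defender 2 therefore lifts $L_2\cap L_3=\{b\}$ with its current mixture. Defender 3 owns $b$, contradicting Fact B.

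**Case $t=d$.** Here $L_2\cap L_4=\{d\}$, which defender 4 owns. By Fact B, $240N\theta\le1$, so $v^2(f)\le0.025$. Fact A for defender 4, with $L_4=\{b,d\}$ and $\lambda=0.95$, gives $v^1(f)\ge0.925$. Fact A for defender 5 gives $v^1(e)\ge0.9-0.5$, so $\alpha\ge0.1$. Then $v^1(f)\le0.9(1+\epsilon)<0.925$, a contradiction.

**Case $t=e$.** Fact A for defender 2 gives $v^1\ge1/2$ on $Y$. Averaging over $Y$ and using $K+1/4\le N/4$, we get
$$\alpha(1+\epsilon)+(1-\alpha)/4\ge1/2.$$
Thus $4\alpha>1$, and defender 1 lifts $L_1\cap L_5=\{e\}$ with its current mixture. Defender 5 owns $e$, contradicting Fact B.

**Case $t\in Y$.** Here $F=L_1\cap L_2\subseteq Y$, with $L_1=F\cup\{a\}$ and $L_2=F\cup\{e\}$. The schedules $s^1_0$ and $s^2_0$ lift $F$, contradicting Fact B.

**Case $t=f$.** Let $\gamma=1/(5N)$ and $I=\{y\in Y:v^2(y)\le1-\gamma\}$.

Suppose $I$ contains some $E\in\mathcal E$. Then $(1-\gamma)s^2_0+\gamma s^2_E$ is at least $v^2$ on $Y\cup\{e\}$, and exceeds $1$ on $d$ and $f$. So defender 2 lifts $L_2\cap L_4=\{d,f\}$.

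Otherwise $I$ is independent, so $|I|\le K$ and
$$\sum_{y\in Y}\big(1+\epsilon-v^2(y)\big)\le K+N\gamma+N\epsilon<K+\tfrac14.$$
A mixture of the schedules $s^1_y$ then brings $f$ and all of $Y$ to total coverage at least $1+\epsilon$, and puts $1-\epsilon$ on $a$. So defender 1 lifts $L_1\cap L_4=\{f\}$.

Defender 4 owns $d$ and $f$, so both alternatives contradict Fact B. ∎

### 6.3 Proof of Theorem 1

Consider a $\rho$-equilibrium of an extension of a no-instance. Let $q$ be the attack distribution and $O$ its support. The utilities of defenders 1 to 5 are positive, so Section 6.2 gives
$$\text{for every target }t\text{ there is }i\le5\text{ with }r_i\ge\tfrac M2u_i(t).\tag{1}$$
Hence $|O|\ge2$, which proves the first two assertions. By covering only $Z$, defender 3 can force the attack outside $Z$. Therefore
$$r_3\ge u_3(a)>u_3(z).\tag{2}$$

Now suppose that $\rho$ is consistent.

**Fact C.** If $j\in O$ and defender $i$ can increase $v^i(j)$ without changing anything else, then $u_i(j)\ge r_i$.

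Indeed, this deviation removes just $j$ from the best response set. By consistency it pays $(r_i-q(j)u_i(j))/(1-q(j))$, which must be at most $r_i$.

**Fact D.** Either $O\subseteq Z\cup Y$, or the first target of the list $a,b,d,e,f$ that lies in $O$ is $a$ or $b$.

If that target were $d$, $e$ or $f$, it would be its owner's strictly worst target in $O$, contradicting Fact C.

Finally, let $G=\emptyset$ and let $\rho$ be uniform, so that $O=B(\mathbf v)$ and $|O|\le M$. Every target of $O$ other than defender $i$'s favorite in $O$ has utility below $r_i$. By Fact C, an owned target in $O$ must be its owner's favorite there. Fact D leaves three possibilities:
$$O=\{z,a\},\qquad O=\{z,b\},\qquad O\subseteq\{z\}\cup Y.$$

The first contradicts (2). Take $i=2$ in the second case and $i=1$ in the third, and let $o$ be defender $i$'s favorite in $O$. There is $x\in V^i$ that exceeds $1$ on $O\setminus\{o\}$ and vanishes elsewhere. For small $\delta>0$, playing $(1-\delta)v^i+\delta x$ makes $o$ the unique best response, which is profitable. Thus the theorem holds for every no-instance. ∎

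### 6.4 Proof of Lemma 2

Let defender $i$ deviate to $x$, producing the profile $\widehat{\mathbf v}$. Let $A^*=\max_jA_j(\mathbf v)$.

First suppose the attacker's best payoff rises above $A^*$. Every $j\in B(\widehat{\mathbf v})$ then has $A_j(\widehat{\mathbf v})>A_j(\mathbf v)$, so $x(j)<v^i(j)$. Monotonicity and (b) give $U^i_j(\widehat{\mathbf v})\le U^i_j(\mathbf v)\le r_i$.

Otherwise $A_j(\widehat{\mathbf v})\le A^*=A_j(\mathbf v)$ on $Q$, so $x\ge v^i$ on $Q$ by Assumption 2. By (a), $x=v^i$ on the nonempty set $D_i$. Hence the attacker's best payoff is still $A^*$, and $B=B(\widehat{\mathbf v})\cap Q$ contains $D_i$. On $B$ the attacker's payoffs are unchanged, so $x=v^i$ there by Assumption 2. The deviation therefore pays $\sum_j\rho_B(j)U^i_j(\mathbf v)$, which is at most $r_i$ by (c). ∎

### 6.5 Proof of Lemma 3

Map $(\mathbf v,q)$ to the product of the sets $\operatorname{Argmax}_{x\in V^i}p^i\cdot x$ and the set of distributions on $B(\mathbf v)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is a $\beta$-balanced pair.

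1. We have $\sum_{j\in Q}q(j)g^i(j)=\beta>0$, and the terms outside $D_i$ are non-positive.
2. If $g^i(j)<0$, then $p^i(j)<0$. By SSAS every maximizer vanishes at $j$.
3. The set $D_i$ is exactly where $p^i$ is positive. Let $w$ be a maximizer, and let $x\in V^i$ satisfy $x\ge w$ on $D_i$. The restriction of $x$ to $D_i$ is attainable, so
$$\sum_{j\in D_i}p^i(j)x(j)\le p^i\cdot w\le\sum_{j\in D_i}p^i(j)w(j).$$
This forces $x=w$ on $D_i$. ∎

### 6.6 Proof of Theorem 3

It is NP-hard to decide whether a graph $(Y,\mathcal E)$ with at least one edge has an independent set of size $K+1\ge2$. By adding vertices adjacent to all others, we may assume $N\ge4K+1$. The game $\Gamma(Y,\mathcal E,K)$ has polynomial size, and Section 6.3 handles no-instances.

Suppose $I$ is independent and $|I|=K+1$. Take
$$v^1=\{I:1+\epsilon\},\qquad v^2=\{Y\setminus I:1+\epsilon\},\qquad v^3=\{z:1,\ a:2,\ b:0.05-\epsilon\},$$
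$$v^4=\{b:0.95,\ d:2\},\qquad v^5=\{e:2\}.$$
Then $c(f)=0$, $c(b)=1-\epsilon$, and every other target has coverage at least $1$. So $f$ is the unique best response.

Define $L_i$ and $H_i$ with $t=f$. No defender $i$ covers any target of $H_i$. It thus suffices to show that every deviation by $i$ leaves some target of $L_i$ strictly below $\min_{H_i}c$.

- Defenders 3 and 5 cannot cover $f$.
- Defender 4 cannot raise $b$ above $1-\epsilon$, while $c\ge1$ on $H_4$.
- If defender 1 brings $f$ to $1-\epsilon$, its new weight $\alpha$ satisfies $\alpha(1+\epsilon)\le2\epsilon$. The total coverage of $I$ is then at most $2\epsilon(K+1)+K+1/4<(1-\epsilon)(K+1)$. So some target of $I$ is below $1-\epsilon$.
- Every edge meets $Y\setminus I$. If defender 2 keeps this set at $1-\epsilon$ or more, summing over it gives $\theta\le2N\epsilon$ for its new mixture. Then $f$ has coverage at most $12N^2\epsilon<1-\epsilon$.

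Hence $\mathbf v$ is an equilibrium under every rule. ∎

### 6.7 Proof of Theorem 4

**Membership.** Etessami and Yannakakis [3] show that the following problem is in PPAD: find an exact rational fixed point of a self-map of a rational polytope, given by a circuit with gates $+,-,\max,\min$ and multiplication by rational constants.

Euclidean projection $\Pi$ onto a simplex has such a circuit. Indeed, $\Pi(x)_j=\max\{x_j-\tau,0\}$, where $\tau=\max_k(x_{(1)}+\dots+x_{(k)}-1)/k$. The decreasing rearrangement $x_{(1)},x_{(2)},\dots$ is computed by a sorting network.

Fix a rational $\beta>0$, and let $W$ be the largest schedule entry. The variables are a distribution $q$ on targets, distributions $\mu^i$ on $\mathcal S^i$, and vectors $w^i\in[0,W]^T$. Set $v^i=\min\{w^i,\sum_s\mu^i(s)s\}$ coordinatewise. In a basic game $g^i$ is affine in $q$, so the following map has a circuit of the required kind:
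$$q\mapsto\Pi(q-c),\qquad \mu^i\mapsto\Pi\Big(\mu^i+\big((p^i)^+\cdot s\big)_{s\in\mathcal S^i}\Big),\qquad w^i\mapsto\min\{W,(w^i+g^i)^+\}.$$

At a fixed point, $q$ is supported on the least covered targets, and $\mu^i$ is supported on schedules maximizing $(p^i)^+\cdot s$. Also, $v^i$ equals the full mixture where $g^i>0$ and vanishes where $g^i<0$. Hence $(\mathbf v,q)$ is $\beta$-balanced.

With $Q$ and $D_i$ as in Lemma 3, minimize $\beta'\ge0$ over distributions $q'$ on $Q$, subject to the following constraints for all $i$:
$$u_i\cdot q'+\beta'\ge u_i(j)\quad\text{if }v^i(j)>0,\qquad\quad u_i\cdot q'+\beta'\le u_i(j)\quad\text{if }j\in Q\setminus D_i.$$
The pair $(q,\beta)$ is feasible. The coefficients of this linear program come from the utilities alone. Its value is therefore zero or at least $2^{-P}$, for a number $P$ polynomial in the input size and independent of $\beta$. Choose $\beta<2^{-P}$ at the start. The value is then zero, attained at some $q^0$.

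Let $\rho$ be the rule given by the list $(q^0,q,\text{uniform})$. Then $r_i=u_i\cdot q^0$. Condition (a) of Lemma 2 holds by Lemma 3(3), and (b) is a constraint of the program.

For (c), let $q_\delta=(1-\delta)q^0+\delta q$. The pair $(q_\delta,\delta\beta)$ is feasible, so each target of $Q\setminus D_i$ has utility at least the average $u_i\cdot q_\delta$. Removing such targets cannot increase the average. Thus $u_i\cdot q_\delta(\cdot\mid B)\le u_i\cdot q_\delta$ whenever $D_i\subseteq B\subseteq Q$. Letting $\delta\to0$ gives (c). So $(\rho,\mathbf v)$ is a consistent equilibrium.

**Hardness.** Given a positive rational $m\times m$ matrix $C$, it is PPAD-hard to find a distribution $\pi$ supported on the minimal coordinates of $C\pi$. This is the symmetric Nash equilibrium problem, written with costs. Its hardness follows from that of bimatrix games [2] by symmetrization [4].

Let $G=[m]\times\mathbb Z_3$, and define a matrix $R$ indexed by $G$:
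$$R_{(k,s),(l,s')}=\begin{cases}C_{kl}&l\ne k,\\0&l=k,\ s'=s,\\3C_{kk}+1&l=k,\ s'=s+1,\\-1&l=k,\ s'=s-1.\end{cases}$$
The matrix $R+R^\top$ is entrywise non-negative.

Extend Example 1 by $G$. For each $g\in G$, add a defender with the single schedule $\{g:2\}$. Its utility is $R_{gg'}$ at $g'\in G$, it is $-1$ at $z$, and it is $\eta=10^{-6}$ elsewhere. Take any consistent equilibrium, with attack distribution $q$ and support $O$.

*Step 1: $q(Z)>\eta$.* For $i\le5$ we have $r_i\le u_i(t)+(1-q(t))7^7$ and $u_i(t)\ge7$. So (1) gives $1-q(t)\ge7^{-6}$ for every $t$. If $O\subseteq Z\cup\{y\}$, we are done.

Otherwise, let $j\in\{a,b\}$ be the target of Fact D. Fact C gives $u_3(j)\ge r_3$. The only targets of $O$ that are worse for defender 3 lie in $Z$, and each better target has utility at least $7u_3(j)$. So the better targets have mass at most $q(Z)/6$. Hence $2q(Z)\ge1-q(j)\ge7^{-6}>2\eta$.

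*Step 2: $z$ is attacked.* Let $q_G$ be the restriction of $q$ to $G$, and put $\sigma=q(z)-\eta(1-q(Z))$. The defender added for $g$ receives
$$r_g=(Rq_G)_g-\sigma.$$
By Fact C, $r_g\le0$ whenever $q(g)>0$. By (2), $q(Z)<1$. If $q(z)=0$, then $\sigma<0$ and $q(G)>0$. This gives the contradiction
$$0\ge\sum_{g\in G}q(g)r_g=q_G^\top Rq_G-\sigma q(G)>0.$$

*Step 3: complementarity.* By (2) and Fact C, defender 3 cannot increase its coverage of $z$. So $c(z)=1$, and every target has coverage at least $1$. By playing zero, the defender added for $g$ makes $g$ the unique best response and receives $0$. Hence $r_g\ge0$ for all $g$.

If $q_G=0$, Step 1 gives $\sigma>0$ and thus $r_g<0$, which is impossible. So $q_G\ne0$, and it is supported on the minimal coordinates of $Rq_G$.

*Step 4: recovering $\pi$.* Fix a block $k$ with positive mass. Write $x_s=q(k,s)$ and $\kappa=3C_{kk}+1>1$. Up to a common additive term, coordinate $(k,s)$ of $Rq_G$ is $\phi_s=\kappa x_{s+1}-x_{s-1}$.

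Suppose $x_{s-1}>0=x_s$. If $x_{s+1}>0$, then $\phi_{s+1}>0>\phi_{s-1}$. If $x_{s+1}=0$, then $\phi_s<0=\phi_{s-1}$. Both contradict Step 3.

So all three masses are positive, and the $\phi_s$ are equal. Comparing the indices at which $x_{s+1}$ is largest and smallest gives $\kappa(\max x-\min x)\le\max x-\min x$. The three masses are therefore equal.

Put $\pi_k=\sum_sq(k,s)$. Then $(Rq_G)_{(k,s)}=(C\pi)_k$ for every $k$ and $s$, including blocks of zero mass. By Step 3, normalizing $\pi$ solves the given instance. ∎
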